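# The Exact Bandwidth Threshold for Approximating the Error Distribution of Nearest Neighbor Regression Estimates

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the smoothed nearest neighbor estimate, with bandwidth $a_n$, of $m(x)=\mathbb E(Y\mid X=x)$. Suppose that $X$ has a continuous distribution function $F$, that $m\circ F^{-1}$ lies in a Hölder ball of order $s$, and that $Y$ has bounded conditional fourth moment and conditional variance bounded away from zero. We show that the distribution of $m_n(X)-m(X)$, bias included, can be estimated uniformly consistently if and only if $na_n^{2s+1}=o((\ln n)^{2s+2})$. More generally, the error distribution of any estimate fitted to independent data can be recovered down to the scale $n^{-s/(2s+1)}(\ln n)^{-(s+1)/(2s+1)}$, and in the worst case no further. This scale is also the minimax rate for estimating $\mathbb E|m(X)|$.

*Key words and phrases:* nearest neighbor estimates, bootstrap approximation, bias, average coverage, nonsmooth functionals.

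## 1. INTRODUCTION AND MAIN RESULTS

Consider independent copies $(X_i,Y_i)$, $i\le n$, of a bivariate random vector $(X,Y)$ with law $H$. Write $\mu$ and $F$ for the law and the distribution function (d.f.) of $X$, write $F_n$ for the empirical d.f. of the $X_i$, and put $m(x):=\mathbb E(Y\mid X=x)$. In normalized form, the nearest neighbor estimate of Yang [18] and Stute [16] is

$$m_n(x):=\frac{\sum_i Y_iK[a_n^{-1}(F_n(x)-F_n(X_i))]}{\sum_i K[a_n^{-1}(F_n(x)-F_n(X_i))]},\tag{1.1}$$

with $m_n(x):=0$ if the denominator vanishes. We always assume that

$$K\text{ is Lipschitz and vanishes outside }[-1,1],\quad \int K=1,\quad a_n\to0,\quad na_n\to\infty.\tag{1.2}$$

Dikta [6] proved, under stronger conditions on $K$ and $a_n$, that Efron's bootstrap reproduces the stochastic part of $m_n(x_0)-m(x_0)$ at $\mu$-almost every $x_0$. It does not reproduce the bias. For twice continuously differentiable $m\circ F^{-1}$ he therefore either required $na_n^5\to0$, or let $na_n^5$ converge and added a bias estimate, following Härdle and Bowman [9]. See Calonico, Cattaneo and Farrell [5] for the later theory of these two remedies. Uniformly over a smoothness class, however, the bias at a fixed point cannot be estimated accurately enough once the bandwidth reaches the optimal order. One then has to allow for its largest possible value; cf. Low [12] and Armstrong and Kolesár [1].

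This obstruction need not apply to a point drawn from $\mu$. Coverage averaged over the design goes back to Wahba [17] and Nychka [15]. Hall and Horowitz [7] calibrate bootstrap intervals at conventional bandwidths so that they cover at most points. Cai, Low and Ma [4] construct adaptive bands with guaranteed average coverage, and Armstrong, Kolesár and Plagborg-Møller [2] bound average coverage through moments of the bias. These guarantees are in general conservative. We ask for which bandwidths the error distribution itself can be recovered, by a bootstrap or by any other method.

Put

$$R_n(z):=\mu\{x:(na_n)^{1/2}(m_n(x)-m(x))\le z\},\qquad G_n(z):=\mathbb E R_n(z).$$

Thus $G_n$ is the d.f. of the standardized error at an independent point $X$, and $R_n$ is its conditional d.f. given the data.

Fix an integer $r\ge1$ and a number $M\ge4$. For $0<s\le r$ and $L>0$, let $\Sigma(s,L)$ consist of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell:=\lceil s\rceil-1$ are bounded by $L$ and satisfy $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{s-\ell}$. Let $\mathcal H(s,L)$ be the set of all $H$ such that $F$ is continuous and

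$$m=g\circ F\text{ with }g\in\Sigma(s,L),\qquad \mathbb E(Y^4\mid X)\le M,\qquad \operatorname{Var}(Y\mid X)\ge1/M.\tag{1.3}$$

As in [6], $X$ need not have a density, and the law of the errors is unknown and may vary with $X$. We write $\|\cdot\|$ for the supremum norm. All statistics may be randomized.

**THEOREM 1.** *Assume (1.2), and let $0<s\le r$, $L>0$. The following are equivalent.*

(a) $na_n^{2s+1}/(\ln n)^{2s+2}\to0$.

(b) *There are estimates $\hat G_n$ such that $\|\hat G_n-G_n\|\to0$ in probability, uniformly over $\mathcal H(s,L)$.*

(c) *For every $\beta\in(0,1)$ there are statistics $\hat q_n(\beta)$ such that $R_n(\hat q_n(\beta))\to\beta$ in probability, uniformly over $\mathcal H(s,L)$.*

*Moreover, one d.f. $\hat G_n$, constructed from $K,a_n,r,M$ and the data, satisfies* (b) *for all $s\le r$ and $L$ for which* (a) *holds. Its quantiles satisfy* (c).

For $s=2$, the undersmoothing condition $na_n^5\to0$ is thus replaced by $na_n^5=o((\ln n)^6)$. This range contains bandwidths at which the bias dominates the stochastic error. Beyond it, no resampling scheme is uniformly consistent, whatever bias correction it uses.

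**COROLLARY 1.** *Assume (1.2) and* (a), *let $\hat q_n$ be the quantile function of this $\hat G_n$, and for $0<\alpha<1$ put*

$$I_n(x):=\big[m_n(x)-(na_n)^{-1/2}\hat q_n(1-\alpha/2),\ m_n(x)-(na_n)^{-1/2}\hat q_n(\alpha/2)\big].$$

*Then $\mu\{x:m(x)\in I_n(x)\}\to1-\alpha$ in probability, uniformly over $\mathcal H(s,L)$.*

Theorem 1 rests on a result about arbitrary estimates. Let $\tilde m$ be a given measurable function, for instance an estimate fitted to other data, and put

$$G(z):=\mu\{x:\tilde m(x)-m(x)\le z\},\qquad \varepsilon_n:=n^{-s/(2s+1)}(\ln n)^{-(s+1)/(2s+1)}.\tag{1.4}$$

Let $V$ be a random variable with density proportional to $(\sin(y/4)/y)^4$.

**THEOREM 2.** (i) *There are estimates $\hat G_{n,\delta}$, $\delta>0$, constructed from $\tilde m,r,M$ and the data, with the following property. For $0<s\le r$ and $L>0$ there is a constant $C_*$ such that*

$$\sup_z|\hat G_{n,\delta}(z)-\mathbb E\,G(z-\delta V)|\to0\quad\text{in probability},$$

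*uniformly over $H\in\mathcal H(s,L)$, all $\tilde m$, and all $\delta\ge C_*\varepsilon_n$. In particular, for each $\tau>0$ there is a $c>0$ such that $\hat G:=\hat G_{n,C_*\varepsilon_n}$ satisfies*

$$G(z-c\varepsilon_n)-\tau\le\hat G(z)\le G(z+c\varepsilon_n)+\tau\quad\text{for all }z\tag{1.5}$$

*with probability tending to one, uniformly in $H$ and $\tilde m$.*

(ii) *Let $\tilde m=0$, $\tau=1/20$, and let $c=c(s,L)>0$ be small enough. Then every sequence of estimates satisfies*

$$\limsup_n\ \inf_{H\in\mathcal H(s,L)}\mathbb P[(1.5)\text{ holds}]\le1/2.$$

Note that $\varepsilon_n$ is of smaller order than the minimax rate $n^{-s/(2s+1)}$ for $m$ itself. The distribution of the error can therefore be learned on a scale on which the individual errors cannot.

**COROLLARY 2.** *Let $H\in\mathcal H(s,L)$ and $\tilde m$ vary with $n$ in such a way that $\sup_z[G(z+\varepsilon_n)-G(z)]\to0$. Then $\|\hat G_{n,C_*\varepsilon_n}-G\|\to0$ in probability.*

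The same construction determines the minimax rate for the $L_1$ norm.

**THEOREM 3.** *For $0<s\le r$ and $L>0$ there are constants $0<c<C$ such that, for all large $n$,*

$$c\,\varepsilon_n\le\inf_{T_n}\ \sup_{H\in\mathcal H(s,L)}\mathbb E\Big|T_n-\int|m|\,d\mu\Big|\le C\varepsilon_n .$$

*The same holds for estimating $\int_0^1|g|$, $g\in\Sigma(s,L)$, in Gaussian white noise of level $n^{-1/2}$.*

The white noise problem is due to Lepski, Nemirovski and Spokoiny [11]. They obtained the upper bound $(n\ln n)^{-s/(2s+1)}$ and a lower bound smaller by a power of $\ln n$. Han, Jiao and Mukherjee [8] showed that $(n\ln n)^{-s/(2s+1)}$ is the exact rate over Nikolskii–Besov balls with finite integrability index. To our knowledge the Hölder case had remained open. By Theorem 3, its rate is strictly faster.

*Remark.* Unbiased estimation of an approximating polynomial, and lower bounds from priors with matching moments, are ideas of [11], developed further by Cai and Low [3] and in [8]. For Taylor expansions estimated from independent subsamples, see Nemirovski [13] and Koltchinskii and Li [10]. The new step here is to split the error of a pilot estimate into dyadic layers and to expand each layer to its own degree. Fine layers are noisy, but the Hölder condition makes them uniformly small, so that low degrees suffice for them.

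## 2. LEMMAS AND PROOFS

Below, $n$ is large, $\lambda:=\ln n$, $\gamma:=\min(s,1)$, and $U_i:=F(X_i)$. The $U_i$ are uniform on $[0,1]$ and almost surely ordered like the $X_i$. Constants $C$ may depend on $s,L,r,M,K$. All $o(1)$ terms are uniform in $H\in\mathcal H(s,L)$, in $\tilde m$, and in $\delta\ge C_*\varepsilon_n$.

We begin with the construction for Theorem 2. Put

$$\kappa:=\frac1{40(r+1)},\qquad J:=\lfloor\lambda^{1/4}\rfloor,\qquad p_j:=\Big\lceil\frac{\kappa\lambda}{(j+1)^3}\Big\rceil,\qquad p:=\sum_{j=0}^Jp_j,$$

so that

$$p\le\sum_{j=0}^J(j+1)p_j\le2\kappa\lambda.\tag{2.1}$$

The constants $A=A(r,M)\ge512M/\kappa^2$ and $C_*\ge1$ will be fixed in Lemma 1. Let $k$ be the least multiple of $r2^J$ which is at least $\max(A\delta^{-2}\lambda^{-1},e^{\sqrt\lambda})$, and set

$$B:=\lfloor n/(2k)\rfloor,\qquad N:=Bk,\qquad h:=1/B,\qquad \zeta:=\lambda\sqrt k/N.$$

For $\delta\ge C_*\varepsilon_n$ we have

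$$(\lambda/k)^{1/2}\le A^{-1/2}\lambda\delta,\qquad h^s\le\big((6A)^sC_*^{-1}+o(1)\big)\lambda\delta,\tag{2.2}$$

$$h\le n^{-1/(2r+2)},\qquad \zeta=o(\delta),\qquad \zeta=o(2^{-J}h).\tag{2.3}$$

Indeed, suppose that the first term in the maximum is the larger one. Then $h\le6A/(\delta^2\lambda n)\le6A(\lambda/n)^{1/(2s+1)}$ and $h^s/(\lambda\delta)\le(6A)^s(\varepsilon_n/\delta)^{2s+1}$. Otherwise $h\le n^{-1+o(1)}$ and $\delta\ge n^{-o(1)}$. In both cases $\zeta/\delta\le\lambda^{3/2}h$ and $\zeta/h=\lambda/\sqrt k$.

Call the first $N$ observations the *pilot sample*. Let $X_{(1)}<\dots<X_{(N)}$ be its ordered design points, and put $X_{(0)}:=-\infty$, $U_{(0)}:=0$. The intervals $(X_{((b-1)k)},X_{(bk)}]$, $b\le B$, are the *blocks*. For $j\le J$, cut each block at pilot points into $2^j$ intervals of the same form, each containing $k2^{-j}$ pilot points. These are the *cells of level $j$*. For $x$ in block $b$, let $t(x)\in[0,1]$ be the fraction of the pilot points of this block which are at most $x$.

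We define a pilot estimate by the median of means device [14]. For $l\le r$, take the pilot observations in block $b$ with $t(X_i)\in((l-1)/r,l/r]$. Divide them into $\nu:=\lceil24\lambda\rceil$ classes according to their rank modulo $\nu$, and compute a median of the $\nu$ class means of $Y$. Let $\hat Q_b$ be the polynomial of degree less than $r$ whose averages over the intervals $((l-1)/r,l/r]$ are these $r$ medians. It exists and is unique, because a polynomial with $r$ vanishing averages has $r$ roots. On block $b$ put

$$f(x):=\hat Q_b(t(x)),\qquad \xi(x):=(m(x)-f(x))/\delta.$$

The first lemma bounds the oscillation of $\xi$ on all levels.

**LEMMA 1.** *One can choose $A=A(r,M)$, and then $C_*$, so that the following holds on an event $\Omega_n$ which is determined by the pilot sample and has probability $1-O(n^{-2})$.*

(i) *Each cell of level $j$ has $\mu$-measure between $h2^{-j-1}$ and $h2^{-j+1}$.*

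(ii) *$|\xi|\le\kappa\lambda/20$, and the oscillation of $\xi$ on a cell of level $j$ is at most $\kappa\lambda/(20(j+2)^3)$.*

(iii) *The oscillation of $\xi$ on the cells of level $J$ is $o(1)$.*

*Proof.* For $0<i'-i\le k$, the difference $U_{(i')}-U_{(i)}$ is distributed like $U_{(i'-i)}$. By Bernstein's inequality for the binomial law, it deviates from $(i'-i)/N$ by more than $\zeta$ with probability at most $2\exp(-\lambda^2/C)$. We exclude these at most $n^2$ events. Then (i) follows from (2.3). With $u_b:=U_{((b-1)k)}$, we also get $|F(x)-u_b-ht(x)|\le2\zeta$ on block $b$.

Let $P_b$ be the Taylor polynomial of degree $\ell$ of $g$ at $u_b$. Put $Q_b(t):=P_b(u_b+ht)$ and $E_b:=g-P_b$. Since $|P_b'|\le C$ on $[u_b,u_b+2h]$, we have on block $b$

$$|m(x)-Q_b(t(x))-E_b(F(x))|\le C\zeta.\tag{2.4}$$

For $u,v\in[u_b,u_b+2h]\cap[0,1]$, the Hölder condition gives

$$|E_b(u)|\le Ch^s,\qquad |E_b(u)-E_b(v)|\le Ch^s(|u-v|/h)^\gamma.\tag{2.5}$$

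The values $t(X_i)$ within one class form a grid of mesh $\nu/k$, and $|Q_b'|\le Ch$. Given the design, the expectation of a class mean therefore differs from the corresponding interval average of $Q_b$ by at most $C(h^s+\zeta)$.

A class has at least $k/(2r\nu)$ members. By Chebyshev's inequality, its mean deviates from its conditional expectation by more than $(8Mr\nu/k)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, this happens for half or more of the classes with probability at most $e^{-\nu/8}\le n^{-3}$. We exclude these $rB\le n$ events as well. All norms on the polynomials of degree less than $r$ are equivalent, so

$$\sup_{[0,1]}\big(|\hat Q_b-Q_b|+|\hat Q_b'-Q_b'|\big)\le C_1(\lambda/k)^{1/2}+C(h^s+\zeta),$$

where $C_1$ depends only on $r$ and $M$.

On a cell of level $j$, $t$ varies by at most $2^{-j}$ and $F$ by at most $2^{-j+1}h$. By (2.2), (2.4) and (2.5), the oscillation of $\xi$ there is at most

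$$C_1A^{-1/2}\lambda2^{-j}+C(h^s/\delta)2^{-\gamma j}+C\zeta/\delta.$$

The same expression with $j=0$ bounds $|\xi|$. Choose $A$ so that the first term is at most $\kappa\lambda/(60(j+2)^3)$ for all $j$. Then choose $C_*$, using (2.2), so that the second term obeys the same bound. The third term is $o(1)$, while $\lambda/(J+2)^3\to\infty$. This proves (ii), and (iii) follows from $\lambda2^{-\gamma J}\to0$. ∎

We now use the remaining observations. In each block take the first $pk'$ of them which fall into it, where $k':=\lfloor k/(4\lambda)\rfloor$. Divide these, in order of appearance, into $p$ groups of size $k'$, labeled $(j,l)$ with $0\le j\le J$ and $1\le l\le p_j$.

On $\Omega_n$, the number of available observations in a block is binomial with mean at least $k/2$, and we need at most $k/4$. A shortage in some block thus has probability $O(n^{-2})$. For the analysis we continue the sample indefinitely, which changes the statistics below only on that event. Given the pilot sample, all groups are then independent, and each is an i.i.d. sample from $H$ conditioned on its block. We write $\mathbb E'$ and $\|\cdot\|_2$ for expectation and $L_2$ norm given the pilot sample.

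Let $I_j(x)$ be the cell of level $j$ containing $x$. Using only group $(j,l)$ of the block of $x$, define $D_{jl}(x)$ as the average of $(Y-f(X))/\delta$ over the observations in $I_j(x)$, minus the same average over $I_{j-1}(x)$. Empty averages are zero, and for $j=0$ nothing is subtracted. Define $W_0=1,W_1,\dots,W_p$ by the polynomial identity

$$\sum_{q=0}^pW_q(x)w^q=\prod_{j=0}^J\ \sum_{q=0}^{p_j}\frac{w^q}{q!}\prod_{l=1}^qD_{jl}(x).\tag{2.6}$$

For an infinitely differentiable function $\varphi$, put $[\varphi]:=\sup_{q\ge1}\|\varphi^{(q)}\|$. The next lemma says that, on average, the $W_q$ shift the argument of $\varphi$ by the unknown amount $\xi(x)$.

**LEMMA 2.** *On $\Omega_n$, uniformly over $x$ in the blocks, $y\in\mathbb R$ and $[\varphi]\le1$,*

$$\mathbb E'\sum_{q=0}^pW_q(x)\varphi^{(q)}(y)=\varphi(y+\xi(x))+o(1).$$

*Proof.* Let $\xi_j$ be the conditional expectation of the average over $I_j(x)$ in one group. It is the same for all groups of the block. It equals the $\mu$-average of $\xi$ on $I_j(x)$, multiplied by the probability that the group meets this cell. By Lemma 1(i), that probability is at least $1-\exp(-k'2^{-J}/4)\ge1-1/n$.

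Hence $d_j:=\mathbb E'D_{jl}(x)=\xi_j-\xi_{j-1}$, with $\xi_{-1}:=0$, satisfies

$$|d_j|\le p_j/10,\qquad \sum_{j=0}^Jd_j=\xi_J=\xi(x)+o(1),$$

by Lemma 1(ii) and (iii). Define the operators

$$T_j\varphi:=\sum_{q\le p_j}d_j^q\varphi^{(q)}/q!,\qquad \Theta_j\varphi:=\varphi(\cdot+d_j).$$

Since the groups are independent, the expectation in the lemma equals $(T_0\cdots T_J\varphi)(y)$. Taylor's formula, applied to $\varphi$ and to each of its derivatives, gives

$$\|T_j\varphi-\Theta_j\varphi\|\le\rho_j[\varphi],\qquad [T_j\varphi]\le(1+\rho_j)[\varphi],\qquad \rho_j:=\frac{|d_j|^{p_j+1}}{(p_j+1)!}\le e^{-p_j}.$$

Replacing the $T_j$ by the $\Theta_j$ one at a time, we obtain

$$\|T_0\cdots T_J\varphi-\varphi(\cdot+\xi_J)\|\le\prod_j(1+\rho_j)-1.$$

The right side tends to zero, since $p_j\ge\kappa\lambda^{1/4}/2$ for $j\le J$. Finally, $|\varphi(y+\xi_J)-\varphi(y+\xi(x))|\le|\xi_J-\xi(x)|$. ∎

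Because the degrees $p_j$ decrease, the variance is only a small power of $n$.

**LEMMA 3.** *On $\Omega_n$, $\sum_q\|W_q(x)\|_2\le n^{5\kappa}$ for all $x$ in the blocks.*

*Proof.* The number $Z$ of members of a group in a cell of level $j$ is binomial with mean at least $k'2^{-j}/4\ge k2^{-j}/(32\lambda)$. Hence

$$\mathbb E'[Z^{-1};Z\ge1]\le2\,\mathbb E'(Z+1)^{-1}\le64\lambda2^j/k.$$

Conditioning on $Z$, we see that the second moment of the cell average is at most

$$2\|\xi\|^2+64M\lambda2^j/(\delta^2k)\le(\kappa\lambda)^2/200+64M\lambda^22^j/A\le(\kappa\lambda)^22^j/4.$$

Thus $\|D_{jl}(x)\|_2\le\kappa\lambda2^{j/2}$. Minkowski's inequality and independence now yield

$$\sum_q\|W_q(x)\|_2\le\prod_j\sum_{q\le p_j}\frac{(\kappa\lambda2^{j/2})^q}{q!}\le\prod_j2^{jp_j}\exp(\kappa\lambda2^{-j/2}).$$

By (2.1), the logarithm of the last product is at most $\kappa\lambda\{2\ln2+(1-2^{-1/2})^{-1}\}\le5\kappa\lambda$. ∎

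Averaging over the blocks removes this variance. Define

$$S_\varphi(z):=\frac1N\sum_{i\le N}\sum_{q=0}^pW_q(X_i)\,\varphi^{(q)}\Big(\frac{z+f(X_i)-\tilde m(X_i)}\delta\Big),\tag{2.7}$$

$$\bar S_\varphi(z):=\frac1N\sum_{i\le N}\varphi\Big(\frac{z+m(X_i)-\tilde m(X_i)}\delta\Big).$$

If the actual sample is too small to carry out the construction, the statistic $S_\varphi$ is taken to be $\varphi$.

**LEMMA 4.** *Let $[\varphi]\le1$. On $\Omega_n$, $\sup_z\mathbb E'|S_\varphi(z)-\bar S_\varphi(z)|=o(1)$. If also $\int(\varphi^{(q)})^2\le1$ for all $q\ge1$, then $\mathbb E'\|S_\varphi-\bar S_\varphi\|=o(1)$ on $\Omega_n$.*

*Proof.* Lemma 2 gives $\|\mathbb E'S_\varphi-\bar S_\varphi\|=o(1)$. Put $\Delta(y):=S_\varphi(\delta y)-\mathbb E'S_\varphi(\delta y)$ and $y_i:=(f-\tilde m)(X_i)/\delta$. The terms with $q=0$ cancel in $\Delta$, and the $B=1/h$ blocks contribute independently. The Cauchy–Schwarz inequality within blocks and Lemma 3 give

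$$\mathbb E'\Delta(y)^2\le hn^{10\kappa}\,\frac1N\sum_{i\le N}\max_{1\le q\le p}\varphi^{(q)}(y+y_i)^2.$$

Since $hn^{10\kappa}\le n^{-1/(4r+4)}$, the first assertion follows.

The same bound holds for the derivative $\Delta'$, with $\varphi'$ in place of $\varphi$. Bounding the maximum by the sum and integrating in $y$, we get

$$\mathbb E'\|\Delta\|^2\le\mathbb E'\int(\Delta^2+\Delta'^2)\le2p\,n^{-1/(4r+4)}\to0.\qquad∎$$

We return to the estimate (1.1). Let $\sigma^2(u):=\operatorname{Var}(Y\mid F(X)=u)$. Outside $[0,1]$, extend $\sigma^2$ by $1$ and $g$ by its boundary values. With $a=a_n$ and $\Phi$ the standard normal d.f., put

$$b_n(u):=\int K(v)g(u-av)\,dv-g(u),\qquad \sigma_n^2(u):=\int K^2(v)\sigma^2(u-av)\,dv,$$

$$\Gamma_n(z):=\int_0^1\Phi\Big(\frac{z-(na)^{1/2}b_n(u)}{\sigma_n(u)}\Big)du.$$

As $\int K^2\ge1/2$, we have $\sigma_n^2\ge1/(2M)$. So $\Gamma_n$ has Lipschitz constant at most $(2M)^{1/2}$. The next lemma is a version of Stute's normal approximation [16].

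**LEMMA 5.** *Under (1.2), $\mathbb E\|R_n-\Gamma_n\|\to0$, and hence $\|G_n-\Gamma_n\|\to0$, uniformly over $\mathcal H(s,L)$.*

*Proof.* We argue along an arbitrary sequence of laws in $\mathcal H(s,L)$. Fix $u\in(0,1)$, and let $\bar F_n$ be the empirical d.f. of the $U_i$. The window $[u-2a,u+2a]$ contains $4na+O_P((na)^{1/2})$ points. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given their number, shows that

$$\Delta:=a^{-1}\sup_{|v-u|\le2a}|\bar F_n(u)-\bar F_n(v)-(u-v)|=O_P((na)^{-1/2}).$$

Put $K_i:=K[(\bar F_n(u)-\bar F_n(U_i))/a]$ and $K_i^0:=K[(u-U_i)/a]$. If $\Delta<1$, both vanish outside the window, and $|K_i-K_i^0|\le C\Delta$. It follows that $\sum K_i=na+O_P((na)^{1/2})$.

Given the design, $\sum(Y_i-g(u))(K_i-K_i^0)$ has mean $O_P((na)^{1/2}a^\gamma)$ and variance $O_P(1)$. The i.i.d. sum $\sum(Y_i-g(u))K_i^0$ has mean $na\,b_n(u)$ and variance $na(\sigma_n^2(u)+o(1))$, and $b_n(u)\to0$. Consequently, at $x=F^{-1}(u)$,

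$$(na)^{1/2}(m_n(x)-m(x)-b_n(u))/\sigma_n(u)$$

differs by $o_P(1)$ from the standardized i.i.d. sum. For two distinct values of $u$, the windows are eventually disjoint and the standardized sums are asymptotically uncorrelated. By Lyapunov's theorem and (1.3), they converge jointly to independent standard normal variables. By Pólya's theorem, the joint d.f. of the two standardized errors converges uniformly.

Integrating over both values of $u$ gives $\sup_z\mathbb E(R_n(z)-\Gamma_n(z))^2\to0$. Since $R_n$ is monotone and $\Gamma_n$ is a continuous d.f., comparison at finitely many quantiles of $\Gamma_n$ completes the proof. ∎

The last two lemmas serve the lower bounds. In them, and wherever they are applied, $p$, $B$ and $h$ have the new meanings

$$p:=\lceil4\lambda\rceil,\qquad B:=\lceil(n/\lambda)^{1/(2s+1)}\rceil,\qquad h:=1/B.$$

**LEMMA 6.** *There are laws $\pi_0,\pi_1$ for a variable $\theta\in[-1,1]$, with equal moments up to order $p$, such that*

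(i) *$\pi_0(\theta=0)\ge1/2$ and $\pi_1(|\theta|\ge1/p)=1$;*

(ii) *under both laws, $\mathbb E\theta^2=1/p$ and $p\theta$ is tight as $p\to\infty$;*

(iii) *$\int|\theta|\,d\pi_1-\int|\theta|\,d\pi_0\ge c_0/p$ for an absolute constant $c_0>0$.*

*Proof.* Consider the Fejér kernel

$$\Lambda(\omega):=\sum_{|j|<p}\Big(1-\frac{|j|}p\Big)\cos j\omega=\frac{\sin^2(p\omega/2)}{p\sin^2(\omega/2)}.$$

For $i=0,1$, give mass $\Lambda(\omega)/(2p)$ to each of the points $\omega=\pi(j+i/2)/p$, $-p\le j<p$, and let $\pi_i$ be the law of $\theta=\sin\omega$. Averaging over either grid integrates trigonometric polynomials of degree less than $2p$ exactly. So the $\pi_i$ are probability measures, their moments agree up to order $p$, and their second moment is $1/p$.

Part (i) follows from $\Lambda(0)=p$ and $\sin(\pi/(2p))\ge1/p$. Tightness follows from $\Lambda(\omega)/(2p)\le\pi^2/(2p^2\omega^2)$.

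The Fourier coefficient of $|\sin\omega|$ at $l$ is $-2/(\pi(l^2-1))$ for even $l$, and zero for odd $l$. The difference in (iii) is $-2$ times the sum of the Fourier coefficients of $\Lambda(\omega)|\sin\omega|$ at the odd multiples of $2p$. It therefore equals

$$\frac4\pi\sum_{l\text{ odd}}\ \sum_{|j|<p,\ j\text{ even}}\frac{1-|j|/p}{(2pl-j)^2-1}.$$

All terms are positive, and those with $l=1$, $|j|\le p/2$ add up to at least $c_0/p$. ∎

Choose an infinitely differentiable $\psi$ which vanishes outside $(0,1)$, is nonzero almost everywhere in $(0,1)$, and satisfies $|\psi|\le1$ and $\int\psi=0$. Put

$$g(u):=\eta\sum_{b=1}^B\theta_b\,\psi(Bu-b+1),\qquad \eta:=c_1h^s.\tag{2.8}$$

Let $X$ be uniform on $[0,1]$, and let $Y-g(X)$ be standard normal and independent of $X$. If $c_1\le1/2$ is small enough, these laws belong to $\mathcal H(s,L)$ for all $|\theta_b|\le1$ and large $n$. Let $\mathbb P_i$ denote probability when the $\theta_b$ are first drawn independently from $\pi_i$. Note that $\varepsilon_n':=\eta/p$ is of exact order $\varepsilon_n$.

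**LEMMA 7.** *The total variation distance between the laws of the sample under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

*Proof.* The design has the same law in both cases. With probability tending to one, each of the $B$ intervals in (2.8) contains at most $2nh$ design points. Given such a design, the intervals are independent. The $b$th has a sufficient statistic with law $\mathcal N(v_b\theta_b,1)$, where $v_b^2\le2nh\eta^2\le2c_1^2\lambda\le p/e^2$.

The density of $\mathcal N(v\theta,1)$ with respect to $\mathcal N(0,1)$ is $\sum_q(v\theta)^q\mathrm{He}_q/q!$, where the Hermite polynomials $\mathrm{He}_q$ are orthogonal with squared norms $q!$. The terms with $q\le p$ agree for the two mixtures. Bounding the $L_1$ norm by the $L_2$ norm, we find that their distance is at most

$$\Big(\sum_{q>p}v_b^{2q}/q!\Big)^{1/2}\le\Big(\sum_{q>p}e^{-q}\Big)^{1/2}\le n^{-2}.$$

Now sum over $b\le B\le n$. ∎

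We can now prove the results of Section 1.

*Proof of Theorem 2.* (i) Let $\varphi$ be the d.f. of $V$, and put $\hat G_{n,\delta}:=S_\varphi$. The characteristic function of $V$ vanishes outside $[-1,1]$. Fourier inversion and Plancherel's identity give $\|\varphi^{(q)}\|\le1/\pi$ and $\int(\varphi^{(q)})^2\le1/\pi$ for $q\ge1$. By Lemmas 1 and 4, $\|S_\varphi-\bar S_\varphi\|\to0$ in probability.

The function $\bar S_\varphi$ is the convolution of the law of $\delta V$ with the empirical d.f. of $N\ge n/3$ observations from $G$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives the first assertion. For (1.5), choose $c$ with $\mathbb P(C_*|V|>c)\le\tau/2$.

(ii) In model (2.8), $G$ is the d.f. of $-g(X)$. Under $\mathbb P_0$, with probability tending to one, it has a jump of at least $0.45$ at zero. Under $\mathbb P_1$,

$$G(3c\varepsilon_n)-G(-3c\varepsilon_n)\le\mathbb P\big(|\psi(X)|\le3c\varepsilon_n/\varepsilon_n'\big)\le0.1$$

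if $c$ is small. When (1.5) holds, $\hat G(2c\varepsilon_n)-\hat G(-2c\varepsilon_n)$ is thus at least $0.35$ in the first case and at most $0.2$ in the second. By Lemma 7, the two error probabilities of the resulting test add up to at least $1-o(1)$. This proves (ii). ∎

*Proof of Theorem 1.* Observe that

$$na_n\varepsilon_n^2=\big(na_n^{2s+1}/\lambda^{2s+2}\big)^{1/(2s+1)}.\tag{2.9}$$

Assume (a). For an integer $T\ge2$, set aside the last $n_T:=\lfloor n/T\rfloor$ observations. Let $\tilde m$ be the estimate (1.1) computed from the others, still with bandwidth $a_n$. Apply Theorem 2 to the observations set aside, with $\delta:=T^{-1}(na_n)^{-1/2}$, and put

$$\hat G^{(T)}(z):=\hat G_{n_T,\delta}\big((na_n)^{-1/2}z\big).$$

For fixed $T$, (2.9) gives $\delta/\varepsilon_{n_T}\to\infty$. By Theorem 2(i), applied given $\tilde m$, and by Lemma 5, $\hat G^{(T)}$ is uniformly within $o_P(1)$ of the d.f. of

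$$(na_n)^{1/2}b_n(U)+\rho\,\sigma_n(U)Z+V/T,\qquad \rho:=(n/(n-n_T))^{1/2}\le1+1/T.$$

Here $U$ is uniform, $Z$ is standard normal, and $U,Z,V$ are independent. Replacing $\rho$ by $1$ changes this d.f. by at most $1/T$. Removing $V/T$ then changes it by at most $(2M)^{1/2}\mathbb E|V|/T$ and leaves $\Gamma_n$. With $C_0:=2+(2M)^{1/2}\mathbb E|V|$, we conclude that for each fixed $T$, uniformly over $\mathcal H(s,L)$,

$$\mathbb P\big(\|\hat G^{(T)}-\Gamma_n\|\le C_0/T\big)\to1.\tag{2.10}$$

Let $\hat T$ be the largest $T\le\lambda$ such that $\|\hat G^{(T)}-\hat G^{(T')}\|\le2C_0/T'$ for all $2\le T'\le T$. For fixed $T_0$, (2.10) shows that, with probability tending to one, $\hat T\ge T_0$ and $\|\hat G^{(\hat T)}-\Gamma_n\|\le3C_0/T_0$. Hence this distance tends to zero in probability.

The function $\hat G^{(\hat T)}$ is continuous, with limits $0$ and $1$ at $\mp\infty$. Let $\hat G_n$ be its running maximum, truncated at $1$. This is a d.f., it is no farther from $\Gamma_n$, and it involves neither $s$ nor $L$. Lemma 5 now gives (b). Since $\Gamma_n$ is continuous, the quantiles of $\hat G_n$ satisfy $|\Gamma_n(\hat q_n(\beta))-\beta|\le\|\hat G_n-\Gamma_n\|$, and Lemma 5 gives (c).

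Now suppose that (a) fails. By (2.9) we can pass to a subsequence along which $ph/a_n$ is bounded and $(na_n)^{-1/2}/\varepsilon_n'\to\varrho\in[0,\infty)$. Consider model (2.8), where $\sigma_n^2=\int K^2$.

As $\int\psi=0$ and $K$ is Lipschitz, the $b$th term of $g$ contributes at most $C\eta|\theta_b|h^2/a_n^2$ to $|\int K(v)g(u-a_nv)\,dv|$. It contributes only for $u$ in a set of measure at most $3a_n$. Hence, by Lemma 6(ii),

$$\frac1{\varepsilon_n'}\int_0^1|b_n+g|\le C\,\frac{ph}{a_n}\cdot\frac1B\sum_b|\theta_b|\to0\tag{2.11}$$

in probability under both $\mathbb P_0$ and $\mathbb P_1$.

Along a further subsequence, $p\theta$ converges in law under $\pi_i$ to a variable $\vartheta_i$, where $\mathbb P(\vartheta_0=0)\ge1/2$ and $|\vartheta_1|\ge1$. With $\vartheta_i,U,Z$ independent, let $\Gamma^{(i)}$ be the d.f. of

$$-\vartheta_i\psi(U)+\varrho\Big(\int K^2\Big)^{1/2}Z.$$

The first summand has an atom at zero for $i=0$ but not for $i=1$. The characteristic function of the second summand has no zeros. Therefore $\Gamma^{(0)}(z)\ne\Gamma^{(1)}(z)$ at some common continuity point $z$.

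Put $z_n:=(na_n)^{1/2}\varepsilon_n'z$. By (2.11) and the law of large numbers for the $\theta_b$, we have $\Gamma_n(z_n)\to\Gamma^{(i)}(z)$ in $\mathbb P_i$-probability. By Lemma 5, the same holds for $G_n(z_n)$ and $R_n(z_n)$.

Choose $\beta$ strictly between $\Gamma^{(0)}(z)$ and $\Gamma^{(1)}(z)$. Under (b), comparing $\hat G_n(z_n)$ with $\beta$ would distinguish $\mathbb P_0$ from $\mathbb P_1$ with vanishing error. Under (c), comparing $\hat q_n(\beta)$ with $z_n$ would do so. Both contradict Lemma 7. ∎

*Proof of Corollary 1.* The measure in question is $R_n(\hat q_n(1-\alpha/2))-R_n(\hat q_n(\alpha/2)-)$. It differs from $1-\alpha$ by at most $2\|R_n-\Gamma_n\|+2\|\hat G_n-\Gamma_n\|$. ∎

*Proof of Corollary 2.* For $\delta=C_*\varepsilon_n$ and every $t>0$,

$$|\mathbb E\,G(z-\delta V)-G(z)|\le\mathbb P(|V|>t)+G(z+t\delta)-G(z-t\delta).$$

The last difference tends to zero uniformly in $z$. Let $t\to\infty$ and apply Theorem 2(i). ∎

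*Proof of Theorem 3.* Take $\tilde m=0$, $\delta=C_*\varepsilon_n$ and $\varphi(y):=\mathbb E|y+V|$. Then $\varphi'(y)=2\mathbb P(V\le y)-1$, so $[\varphi]\le1$. Let $T_n$ be $\delta S_\varphi(0)$ truncated to $[0,M]$.

By Lemma 4, $\mathbb E'|\delta S_\varphi(0)-\delta\bar S_\varphi(0)|=o(\delta)$ on $\Omega_n$. Next, $\delta\bar S_\varphi(0)$ is within $\delta\,\mathbb E|V|$ of $N^{-1}\sum_{i\le N}|m(X_i)|$. This mean estimates $\int|m|\,d\mu$ with expected error $O(n^{-1/2})$. The exceptional events contribute $O(n^{-2})$, which proves the upper bound.

In model (2.8), $\int|g|=\eta\,B^{-1}\sum_b|\theta_b|\int|\psi|$. By Lemma 6(iii), its means under $\mathbb P_0$ and $\mathbb P_1$ differ by at least $c_0\varepsilon_n'\int|\psi|$. Its standard deviations are at most $\eta B^{-1/2}=o(\varepsilon_n')$. An estimate whose risk is a sufficiently small multiple of $\varepsilon_n'$ would thus give a test contradicting Lemma 7.

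In white noise the lower bound is proved in the same way, with $v_b^2=nh\eta^2\int\psi^2$.

For the upper bound in white noise, return to the parameters of (2.1)–(2.3). By adding independent Gaussian noise, split the observation into independent copies: one pilot copy with noise level $(2/n)^{1/2}$, and $p$ copies with noise level $(2p/n)^{1/2}$. Take intervals of length $h$ as blocks, their dyadic subintervals as cells, and $t$ affine on each block.

Replace the medians by the averages of the pilot copy over the $r$ equal parts of a block. These are normal with variance at most $r/k$, so their errors are all at most $(8r\lambda/k)^{1/2}$ with probability $1-O(n^{-2})$. The proof of Lemma 1 then applies with $\zeta=0$.

Let the other copies play the role of the groups. Their averages over a cell of level $j$ are unbiased, independent across blocks, and have variance at most $\lambda2^j/k$. Together with Lemma 1, these are the only properties used in Lemmas 2–4. These lemmas therefore hold with the mean over pilot points replaced by the integral over $[0,1]$. The upper bound follows as before, with truncation to $[0,L]$. ∎

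## 3. SOME REMARKS ON THE SCOPE

The coverage in Corollary 1 is the proportion of design points at which $m$ is covered. Nothing is asserted about a prescribed $x_0$. The impossibility statements concern uniform validity over $\mathcal H(s,L)$, and they already hold for uniform design and standard normal errors.

The estimate $\hat G_n$ is not obtained by Efron's resampling. It uses sample splitting and the polynomials (2.6), with constants chosen to keep the proofs short. We have not studied its behavior in small samples, and we have treated only a real-valued $X$.
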